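\documentclass[10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\US}{\underline{\mathcal{U}}}
\newcommand{\us}{\underline{u}}
\newcommand{\vs}{\underline{v}}
\newcommand{\xs}{\underline{x}}
\newcommand{\dist}{\operatorname{dist}}

\title{Steady States without Echo States:\\ Forgetting Systems Track a Filter of Baire Class One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent network with the echo state property computes a filter, that is, a causal and time-invariant response to its input.
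A network can also forget its past without having this property, and we ask whether it then still computes a filter.
For compact state spaces, we prove that input forgetting is equivalent to the existence of a filter to which all trajectories from reachable states converge.
No uniformity or rate of forgetting is assumed, and the inputs may be unbounded.
The filter can be chosen of Baire class one, and it has fading memory at every input history that contains all admissible patterns.
This is a converse to the theorem of Boyd and Chua that fading memory yields unique steady states.
Three examples show that the set of continuity points cannot be enlarged, that compactness cannot be dropped, and that convergence cannot be replaced by equality: there is a forgetting ReLU network with one state variable whose state equation is not solved by any measurable filter.
\end{abstract}

\section{Introduction}

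A recurrent neural network (RNN) is usually operated in two phases.
It is first driven by an input signal until the effect of its initialization has died out.
From then on, its state is treated as a fixed function of the input history, and a readout is trained on it.
The second phase presumes that there is such a function, the same at all times and for all inputs.
In other words, it presumes that the network computes a causal and time-invariant filter.

The standard justification is the echo state property \cite{Jaeger}, which asks that each left-infinite input admit exactly one compatible sequence of states.
On a compact state space, the resulting filter is continuous \cite{Manjunath, ORstoch}.
Continuity is known as fading memory, and Boyd and Chua \cite{BoydChua} showed that it leads to approximations by Volterra series and to unique steady states in the sense of \cite{ChuaGreen}.
What one observes in the first phase, however, is only that trajectories approach each other.
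Ortega and Rossmannek \cite{OR} recently sorted the many formalizations of this behavior.
They identified the unique steady-state property with the weakest of their forward notions, the input forgetting property, and showed by an example on the circle that it does not imply the echo state property.
Where they describe forgetting as convergence to a filter \cite[Section 3.6]{OR}, the echo state property is a hypothesis, since it is what supplies the filter.

This leaves a basic question.
\emph{If a system forgets but lacks the echo state property, is its steady state still a filter, and how regular is that filter?}
For each input, forgetting produces a class of mutually asymptotic trajectories, each of which was started at some time.
A filter must pick a representative of this class without knowing the future, without reference to an origin of time, and in a way that depends reasonably on the input.
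The usual device is to send the starting time to $-\infty$, but we will see that this limit need not exist.

We show that the answer is nevertheless affirmative.
On a compact state space, input forgetting is equivalent to the existence of a filter that all trajectories from reachable states track.
The filter can be chosen of Baire class one, so its scalar readouts are pointwise limits of fading memory filters.
It is continuous and solves the state equation at every history in which all admissible patterns recur.
We also show that these conclusions cannot be improved in three natural directions.
In particular, it is essential to ask only for tracking: a filter that solves the state equation at every input may have to be non-measurable.

In the language of dynamics, we construct an attracting graph of a skew product.
Alsed\`a and Misiurewicz \cite{AM} proposed to study such graphs without requiring invariance, and asked whether Borel ones exist for concave fiber maps.
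Our last example gives a negative answer to that question.
The closest positive results that we know concern recurrent, for instance almost periodic, forcing.
For these, see the work of Caraballo and Cheban \cite{CC} on weakly convergent systems, and the fact that asymptotic extensions of minimal metric systems are almost one-to-one \cite[Section 3]{GM}.
We claim no novelty for minimal input dynamics.
The difficulty treated here is that a general input class contains many invariant subclasses, on which the system may forget in unrelated ways.
D\'iaz and Matias \cite{DM} obtain attracting graphs over shift spaces from the assumption that some inputs contract the whole state space to a point, which already fails in the circle example.
The generic fading memory of \cite{ORstoch} concerns the set of all solutions and does not single out an attracting one.
Recent work on memory in state-space systems obtains filters from uniform incremental stability \cite{BCSF}, from unique bounded solutions \cite{AOR}, or from convergent pullback limits \cite{DOPR}.
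None of these is assumed here.

Section~\ref{sec_main} states the results, proves the existence theorem, and draws its consequences.
Section~\ref{sec_limits} contains the three examples.

\section{The steady state as a filter}
\label{sec_main}

\subsection{Mathematical framework}

We largely follow the notation of \cite{OR}.
Write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$, and $\Z_-=\Z\setminus\N$.
Let $\Uc$ be a Polish space, let $(\Xc,d)$ be a non-empty metric space, and let $f\colon\Xc\times\Uc\to\Xc$ be continuous.
\emph{Unless stated otherwise, $\Xc$ is compact.}
All sequence spaces carry the product topology.
The left shift is $(\sigma\us)_t=u_{t+1}$, and the right shift is $(T\us)_t=u_{t-1}$; the latter also acts on left-infinite sequences.

The admissible inputs form a non-empty closed set $\US\subseteq\Uc^{\Z}$ with $\sigma(\US)=\US$.
We say that the inputs are \textbf{free} if $\US=\Uc^\Z$.
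Observations of an invertible dynamical system on a compact space are another example.
The \textbf{history} of $\us$ at time $t$ is $\tau_t\us=(u_{t+s})_{s\in\Z_-}$, and $\US^-=\tau_0(\US)$ is the set of all histories.
Note that $T^j\tau_t\us=\tau_{t-j}\us$.

A solution for $\vs\in\US^-$ is a sequence $\xs\in\Xc^{\Z_-}$ with $x_t=f(x_{t-1},v_t)$ for all $t\in\Z_-$.
Let $E(\vs)$ be the set of time zero components of such solutions, and let $\Rc=\bigcup_{\vs}E(\vs)$ be the set of \textbf{reachable} states.
By compactness of $\Xc^{\Z_-}$, each $E(\vs)$ is non-empty and the graph $\{(\vs,x)\colon x\in E(\vs)\}$ is closed in $\US^-\times\Xc$.
The \textbf{echo state property (ESP)} holds if every history has exactly one solution.

\subsection{Forgetting and steady-state functionals}

Set $\psi_0(x,\us)=x$ and $\psi_n(x,\us)=f(\psi_{n-1}(x,\us),u_n)$.
As in \cite{OR}, the system has the \textbf{input forgetting property (IFP)} if
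\begin{equation}
\label{eq_forget}
\lim_{n\to\infty}d\big(\psi_n(x,\us),\psi_n(x',\us)\big)=0
\end{equation}
for all $\us\in\US$ and $x,x'\in\Rc$.
It has the \textbf{state forgetting property (SFP)} if this holds for all $x,x'\in\Xc$.
The SFP is \textbf{state-uniform} if, for each $\us$, the convergence is uniform in $x,x'$.
The \textbf{shifted SFP (s-SFP)} is the SFP with $T^n\us$ in place of $\us$ in \eqref{eq_forget}.

Causal time-invariant filters are exactly the maps $\us\mapsto(H(\tau_t\us))_{t\in\Z}$ induced by functionals $H$ on $\US^-$.
Fading memory at a history means continuity of $H$ there.

\begin{definition}
A map $H\colon\US^-\to\Xc$ is
\begin{enumerate}[\upshape (i)]\itemsep=0em
\item a \textbf{steady-state functional} if $d\big(\psi_n(x,\us),H(\tau_n\us)\big)\to0$ for all $\us\in\US$ and $x\in\Rc$;
\item a \textbf{solution functional} if $H(\vs)=f(H(T\vs),v_0)$ for all $\vs\in\US^-$.
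\end{enumerate}
\end{definition}

Under the IFP, every solution functional is a steady-state functional.
Under the SFP, the convergence in (i) extends to all $x\in\Xc$.

A map is of \textbf{Baire class one} if preimages of open sets are $F_\sigma$.
For real-valued maps on a separable metrizable space, this is the same as being a pointwise limit of continuous maps \cite[Theorem 24.10]{Kechris}.

\begin{definition}
A history $\vs$ is \textbf{rich} if every non-empty open subset of $\US^-$ contains $T^j\vs$ for infinitely many $j\in\N_0$.
\end{definition}

For free inputs, the rich histories form a dense $G_\delta$ set.
If moreover $\Uc$ is finite, they are the disjunctive sequences, that is, those containing every finite word.
Under any ergodic input law with full support, almost every history is rich.

\subsection{Main results}

\begin{theorem}
\label{thm_main}
The system has the IFP if and only if it has a steady-state functional.
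In this case, there is a steady-state functional $H$ such that
\begin{enumerate}[\upshape (i)]\itemsep=0em
\item $H$ is of Baire class one;
\item $H(\vs)\in E(\vs)$ for every history $\vs$;
\item at every rich history $\vs$, the map $H$ is continuous and $H(\vs)=f(H(T\vs),v_0)$.
\end{enumerate}
\end{theorem}

By (ii), $H$ is the usual echo state functional whenever the ESP holds.
The second theorem shows that the result is sharp.

\begin{theorem}
\label{thm_sharp}
Let the inputs be free.
\begin{enumerate}[\upshape (i)]\itemsep=0em
\item For every Polish space $\Uc$ with at least two points, there is a system with a compact state space and the SFP whose steady-state functionals are all discontinuous at every history that is not rich.
\item There is a ReLU network $f\colon[0,4]\times[-1,1]\to[0,4]$ with one hidden layer that has the state-uniform SFP and the s-SFP, but has no Borel solution functional, nor even a universally measurable one.
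\item On the non-compact state space $(0,3]$ with $\Uc=\{1/2,4\}$, the system $f(x,u)=ux/(1+x)$ has the SFP but no Borel steady-state functional.
\end{enumerate}
\end{theorem}

Thus, for free inputs, forgetting guarantees a steady state with fading memory at a given history if and only if that history is rich.

\subsection{Technical details}

If a steady-state functional exists, the triangle inequality gives the IFP.
For the rest of this subsection, assume the IFP.
Replacing $d$ by $\min\{d,1\}$, we may suppose that $d\le1$.

The plan is to read a suitable starting time off the input.
We first find, in every closed invariant class of inputs, a pattern that marks a good starting time.
Inputs that avoid this marker form a smaller class, which has its own marker, and so on transfinitely.
This exhaustion is modeled on the proof of Baire's characterization of functions of the first class.

Consider the closed set of bi-infinite solutions
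\[
\Ac=\{(\xs,\us)\in\Xc^\Z\times\US\colon x_t=f(x_{t-1},u_t)\text{ for all }t\in\Z\},
\]
on which $\sigma$ acts in both components.
A set $K$ is called invariant if $\sigma(K)=K$.
Since $\Xc^\Z$ is compact, the projection $\pi\colon\Ac\to\US$ is a closed surjection with compact fibers.

Fix $x_*\in\Rc$.
Let $F_n\colon\US^-\to\Xc$, $F_n(\tau_0\us)=\psi_n(x_*,T^n\us)$, be the continuous map that runs the system from $x_*$ through the last $n$ inputs.
For $t\ge s$, let
\[
y^s_t(\us)=F_{t-s}(\tau_t\us)=\psi_{t-s}(x_*,\sigma^s\us)
\]
be the state at time $t$ of the run started from $x_*$ at time $s$.
Every component of a bi-infinite solution is reachable, so the IFP gives
\begin{equation}
\label{eq_runs}
\lim_{t\to\infty}d\big(x_t,y_t^s(\us)\big)=0\qquad\text{for all }(\xs,\us)\in\Ac\text{ and }s\in\Z.
\end{equation}
In particular, any two such runs with the same input are asymptotic.

For each non-empty closed invariant set $Y\subseteq\US$, fix a set $K_Y$ that is minimal among the closed invariant sets $K\subseteq\Ac$ with $\pi(K)=Y$.
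It exists by Zorn's lemma: compactness of the fibers ensures that the intersection of a chain of such sets still projects onto $Y$.

\begin{lemma}
\label{lem_marker}
Let $Y\subseteq\US$ be non-empty, closed, and invariant, and let $\epsilon>0$.
There are $m\in\N$ and an open set $P\subseteq\US^-$ meeting $\tau_0(Y)$ such that, for all $(\xs,\us)\in K_Y$, $t\in\Z$, and $j\in\N_0$,
\[
\tau_{t-j}\us\in P\quad\Longrightarrow\quad d\big(x_t,F_{m+j}(\tau_t\us)\big)\le\epsilon.
\]
\end{lemma}

\begin{proof}
Write $K=K_Y$.
By \eqref{eq_runs}, the closed sets
\[
\{(\xs,\us)\in K\colon d(x_t,y^0_t(\us))\le\epsilon/2\text{ for all }t\ge N\},\qquad N\in\N,
\]
cover the Polish space $K$.
By Baire's theorem, the set for some $N$ contains a non-empty relatively open subset $W$ of $K$.

The set $K\setminus\bigcup_{s\in\Z}\sigma^{-s}(W)$ is a proper closed invariant subset of $K$.
By minimality, its projection misses some $\us^0\in Y$.
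The compact fiber of $K$ over $\us^0$ is then contained in $W_J=\bigcup_{|s|\le J}\sigma^{-s}(W)$ for some $J$.
Since $\pi$ is closed, $V=Y\setminus\pi(K\setminus W_J)$ is an open neighborhood of $\us^0$ in $Y$.
If $(\xs,\us)\in K$ and $\us\in V$, then $\sigma^s(\xs,\us)\in W$ for some $|s|\le J$, and therefore
\begin{equation}
\label{eq_some_s}
d\big(x_t,y^s_t(\us)\big)\le\epsilon/2\qquad\text{for all }t\ge N+J.
\end{equation}

To remove the dependence on $s$, we apply Baire's theorem again, now in $V$.
By \eqref{eq_runs}, the relatively closed sets
\[
D_M=\{\us\in V\colon d(y^s_t(\us),y^0_t(\us))\le\epsilon/2\text{ for all }|s|\le J\text{ and }t\ge M\},\qquad M\ge N+J,
\]
cover $V$.
Hence, there are integers $m\ge M\ge N+J$ and an open set $B\subseteq\Uc^{2m+1}$ such that $\{\us\in Y\colon(u_{-m},\dots,u_m)\in B\}$ is a non-empty subset of $D_M$.
Let $P=\{\vs\in\US^-\colon(v_{-2m},\dots,v_0)\in B\}$, which meets $\tau_0(Y)$.
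Together with \eqref{eq_some_s}, we find that
\[
(\xs,\us)\in K\text{ and }\tau_m\us\in P\quad\Longrightarrow\quad d\big(x_{m+j},F_{m+j}(\tau_{m+j}\us)\big)\le\epsilon\text{ for all }j\in\N_0.
\]
The lemma follows by applying this to $\sigma^{t-j-m}(\xs,\us)$.
\end{proof}

Call a map on $\US^-$ \textbf{piecewise continuous} if $\US^-$ is a countable union of closed sets on each of which its restriction is continuous.
Such maps are of Baire class one.
It suffices to have pieces that are differences of closed sets, since these are $F_\sigma$.

\begin{lemma}
\label{lem_washout}
For every $\epsilon>0$, there are a piecewise continuous map $G\colon\US^-\to\Xc$, a non-empty open set $P\subseteq\US^-$, and $m\in\N$ with the following properties.
\begin{enumerate}[\upshape (a)]\itemsep=0em
\item For every $\us\in\US$, there is some $(\xs,\us)\in\Ac$ with $d(x_t,G(\tau_t\us))\le\epsilon$ for all large $t$.
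\item If $(\xs,\us)\in K_{\US}$ and $T^j\tau_0\us\in P$ for some $j\in\N_0$, then both $G(\tau_0\us)$ and $F_{m+j}(\tau_0\us)$ are within distance $\epsilon$ of $x_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We proceed by transfinite recursion.
Given open sets $P_\beta\subseteq\US^-$ for all ordinals $\beta<\alpha$, let
\[
Y_\alpha=\{\us\in\US\colon\tau_t\us\notin P_\beta\text{ for all }t\in\Z\text{ and }\beta<\alpha\}.
\]
This set is closed and invariant, and $Y_0=\US$.
If $Y_\alpha\neq\emptyset$, let $P_\alpha$ and $m_\alpha$ be given by Lemma~\ref{lem_marker} for $Y_\alpha$ and $\epsilon$.
Then $Y_{\alpha+1}\subsetneq Y_\alpha$, because $P_\alpha$ meets $\tau_0(Y_\alpha)$.
A strictly decreasing transfinite sequence of closed sets in a second countable space has countable length.
Thus, $Y_\gamma=\emptyset$ for some countable ordinal $\gamma$, at which we stop.

Given $\vs\in\US^-$, let $(\alpha,j)$ be the lexicographically least pair with $T^j\vs\in P_\alpha$, and set
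\[
G(\vs)=F_{m_\alpha+j}(\vs).
\]
If there is no such pair, set $G(\vs)=x_*$.
The histories with a given least pair form the difference of two open sets, and the histories with no pair form a closed set.
There are countably many pairs, so $G$ is piecewise continuous.

For (a), fix $\us\in\US$.
Since $Y_\gamma=\emptyset$, there is a least $\alpha$ such that $\tau_s\us\in P_\alpha$ for some $s\in\Z$.
Then $\us\in Y_\alpha$, so we can pick $(\xs,\us)\in K_{Y_\alpha}$.
For every $t\ge s$, the least pair of $\tau_t\us$ has first entry $\alpha$, and Lemma~\ref{lem_marker} gives $d(x_t,G(\tau_t\us))\le\epsilon$.

For (b), take $P=P_0$ and $m=m_0$.
The least pair of $\tau_0\us$ has first entry $0$, so both estimates follow from Lemma~\ref{lem_marker} with $Y=\US$.
\end{proof}

It remains to merge the maps $G$ for different $\epsilon$ into one functional.
We use the approximation scheme from the selection theorem of Kuratowski and Ryll-Nardzewski \cite{KRN}, and give these maps priority at each step.

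\begin{proof}[Proof of Theorem~\ref{thm_main}]
Let $\epsilon_k=2^{-k}$.
For $k\in\N$, let $G_k$, $P^k$, $m^k$ be given by Lemma~\ref{lem_washout} for $\epsilon_k$, and let $Z_k$ be a finite, ordered $\epsilon_k$-net of $\Xc$.

\emph{Construction.}
Set $H_0=G_0\equiv x_*$.
For $k\in\N$, list $G_k(\vs)$ followed by the points of $Z_k$, and let $H_k(\vs)$ be the first entry $z$ of this list that satisfies
\begin{equation}
\label{eq_admissible}
\dist(z,E(\vs))\le\epsilon_k\qquad\text{and}\qquad d(z,H_{k-1}(\vs))\le4\epsilon_k.
\end{equation}
Such an entry exists.
Indeed, by induction $H_{k-1}(\vs)$ is within $2\epsilon_k$ of a point of $E(\vs)$, and that point is within $\epsilon_k$ of $Z_k$.

Consider a closed set on which $G_k$ and $H_{k-1}$ are continuous.
On it, \eqref{eq_admissible} is a closed condition on $\vs$ for each entry of the list, because $E$ has a closed graph and $\Xc$ is compact.
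The set on which a given entry is chosen is therefore a difference of closed sets.
By induction, every $H_k$ is piecewise continuous.

By \eqref{eq_admissible}, the maps $H_k$ converge uniformly to a map $H$ with $d(H,H_k)\le4\epsilon_k$, and (ii) holds.
For every open set $O\subsetneq\Xc$,
\[
H^{-1}(O)=\bigcup_{k\in\N}H_k^{-1}\big(\{z\colon\dist(z,\Xc\setminus O)>4\epsilon_k\}\big)
\]
is $F_\sigma$, which proves (i).

We will use the following observation twice.
Suppose there are $e_1,\dots,e_k\in E(\vs)$ with
\begin{equation}
\label{eq_chain}
d(G_i(\vs),e_i)\le\epsilon_i\quad\text{and}\quad d(e_i,e_{i'})\le\epsilon_k\qquad\text{for all }1\le i,i'\le k.
\end{equation}
Then $d(G_i(\vs),G_{i-1}(\vs))\le\epsilon_i+\epsilon_k+2\epsilon_i\le4\epsilon_i$ for $2\le i\le k$, and the final bound is trivial for $i=1$.
By induction, the first entry of the list is chosen at each of the first $k$ steps.
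Hence, $H_k(\vs)=G_k(\vs)$ and
\begin{equation}
\label{eq_five}
d(H(\vs),e_k)\le5\epsilon_k.
\end{equation}

\emph{Tracking.}
Fix $\us\in\US$, $x\in\Rc$, and $k\in\N$.
Let $\xs^1,\dots,\xs^k$ be the solutions that Lemma~\ref{lem_washout}(a) provides for $G_1,\dots,G_k$.
By the IFP, they are asymptotic to each other and to $\psi_t(x,\us)$.
Thus, for all large $t$, \eqref{eq_chain} holds with $\vs=\tau_t\us$ and $e_i=x^i_t$.
By \eqref{eq_five},
\[
\limsup_{t\to\infty}d\big(\psi_t(x,\us),H(\tau_t\us)\big)\le5\epsilon_k.
\]
Since $k$ was arbitrary, $H$ is a steady-state functional.

\emph{Rich histories.}
Let $\vs$ be rich, and choose $j_i\in\N_0$ with $T^{j_i}\vs\in P^i$ for each $i\in\N$.
Then
\[
O_k=\{\vs'\in\US^-\colon T^{j_i}\vs'\in P^i\text{ for all }i\le k\}
\]
is an open neighborhood of $\vs$.
Given $\vs'\in O_k$, take any $(\xs,\us)\in K_{\US}$ with $\tau_0\us=\vs'$.
By Lemma~\ref{lem_washout}(b), \eqref{eq_chain} holds at $\vs'$ with $e_1=\dots=e_k=x_0$.
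Consequently,
\[
d(H(\vs'),x_0)\le5\epsilon_k\qquad\text{and}\qquad d\big(H(\vs'),F_{m^k+j_k}(\vs')\big)\le6\epsilon_k.
\]
The second estimate shows that $H$ is within $6\epsilon_k$ of a continuous map on $O_k$.
As this holds for every $k$, the map $H$ is continuous at $\vs$.
The first estimate shows that $H(\vs)=x_0$ for every $(\xs,\us)\in K_{\US}$ with $\tau_0\us=\vs$.
Since $T\vs$ is also rich and $K_{\US}$ is invariant, we get $H(T\vs)=x_{-1}$.
This proves (iii).
\end{proof}

\subsection{The significance of the steady-state functional}

Lemma~\ref{lem_washout} can be read as a statement about washout, the initial stretch of a run that is discarded.
For every tolerance, a single rule reads a washout length off the input history, and this rule is eventually accurate along every input.
We record three further consequences.
Throughout this subsection, the IFP holds and $H$ is as in Theorem~\ref{thm_main}.

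The first is a version of the Boyd--Chua approximation theorem that assumes only unique steady states.

\begin{corollary}
Suppose $\Uc$ is a compact subset of a Euclidean space and $h\colon\Xc\to\R$ is continuous.
There are polynomials $V_k$, each in finitely many past inputs, that converge to $h\circ H$ at every history.
In particular, for all $\us\in\US$ and $x\in\Rc$,
\[
\lim_{n\to\infty}\lim_{k\to\infty}\big|h(\psi_n(x,\us))-V_k(\tau_n\us)\big|=0.
\]
\end{corollary}

\begin{proof}
The map $h\circ H$ is of Baire class one and hence a pointwise limit of continuous maps $h_k$ on the compact space $\US^-$.
By the Stone--Weierstrass theorem, $h_k$ is uniformly within $1/k$ of a polynomial.
\end{proof}

Second, one functional serves all stationary input laws simultaneously.

\begin{corollary}
\label{cor_stat}
Let $\underline U$ be a stationary process with paths in $\US$.
Then $X_t=H(\tau_t\underline U)$ solves the state equation almost surely.
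Every solution that is jointly stationary with $\underline U$ equals $(X_t)_t$ almost surely.
\end{corollary}

\begin{proof}
We have $d(X_t,\psi_t(x_*,\underline U))\to0$ surely.
The common law of the $U_t$ is tight, and $f$ is uniformly continuous on compact sets.
Hence, $d(X_t,f(X_{t-1},U_t))\to0$ in probability.
This sequence is stationary, so it vanishes almost surely.
If $(X_t')_t$ is another jointly stationary solution, then $X'_0\in\Rc$.
So the stationary sequence $d(X_t,X'_t)$ tends to zero and also vanishes almost surely.
\end{proof}

Third, forgetting alone produces a generalized synchronization with the system that generates the inputs.

\begin{corollary}
Let $\phi$ be a homeomorphism of a compact metric space $\mathcal M$, and let $\omega\colon\mathcal M\to\Uc$ be continuous.
Suppose the system has the SFP for the inputs $\us(p)=(\omega(\phi^t(p)))_{t\in\Z}$, $p\in\mathcal M$.
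Then there is a map $\zeta\colon\mathcal M\to\Xc$ of Baire class one with
\[
\lim_{n\to\infty}d\big(\psi_n(x,\us(p)),\zeta(\phi^n(p))\big)=0\qquad\text{for all }x\in\Xc\text{ and }p\in\mathcal M.
\]
If the backward orbit of $p$ visits every non-empty open set infinitely often, then $\zeta$ is continuous at $p$ and $\zeta(p)=f(\zeta(\phi^{-1}(p)),\omega(p))$.
\end{corollary}

\begin{proof}
Take $\zeta(p)=H(\tau_0\us(p))$.
The map $p\mapsto\tau_0\us(p)$ is a continuous surjection onto $\US^-$ that intertwines $\phi^{-1}$ and $T$.
It therefore sends the points in question to rich histories.
\end{proof}

\begin{remark}
In the circle example of \cite[Section 2.6]{OR}, the state maps are homeomorphisms and the steady state is constant.
This is no accident.
Suppose the inputs are free and every $f(\cdot,u)$ is a homeomorphism, so that $\Rc=\Xc$.
Given $a,b\in\Uc$, the Markov chain that applies $f(\cdot,a)^{-1}$ or $f(\cdot,b)^{-1}$ with equal probability has a stationary law by compactness.
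Reversing time yields a jointly stationary solution in which $X_0$ is independent of $\tau_0\underline U$.
By Corollary~\ref{cor_stat}, $X_0$ is also a function of $\tau_0\underline U$.
So it is constant, and this constant is fixed by $f(\cdot,a)$ and $f(\cdot,b)$.
By the IFP, $f(\cdot,a)$ has at most one fixed point.
Hence, all state maps share a fixed point, and all trajectories converge to it.
\end{remark}

\section{Limits of the result}
\label{sec_limits}

We now prove the three parts of Theorem~\ref{thm_sharp}.
Inputs are free throughout this section.

\subsection{Fading memory only at rich histories}

We build a timer.
It measures the gap between the last two occurrences of a pattern and fires once when about the same amount of time has passed again.
It forgets, but it can fire arbitrarily long after it was set.

\begin{proof}[Proof of Theorem~\ref{thm_sharp}(i)]
Fix a countable base of non-empty open subsets of $\Uc$.
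A \emph{box} is a finite product $V=V_1\times\dots\times V_r$ of basic sets.
It \emph{occurs} in a sequence if some $r$ consecutive entries form an element of $V$.
If all boxes occur in a history, then all of them occur infinitely often, since powers of boxes are boxes.
Thus, a history that is not rich omits some box.

It suffices to construct, for each box $V$, a system with a compact state space and the SFP whose steady-state functionals are discontinuous at all histories omitting $V$.
Indeed, the countable product of these systems has the SFP.
Its reachable states project onto the reachable states of each factor, so the components of its steady-state functionals are steady-state functionals of the factors.

\emph{The system.}
Take disjoint non-empty open sets $A,B\subseteq\Uc$.
Let $L=2r+3$ and
\[
W=W_1\times\dots\times W_L=A^{r+1}\times B\times V\times B.
\]
Two distinct occurrences of $W$ cannot overlap.
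If they did, the initial $r+1$ entries of the later one, which lie in $A$, would cover position $r+2$ or position $L$ of the earlier one, where the entry lies in $B$.
Fix a word $w\in W$ and continuous maps $\beta_i\colon\Uc\to[0,1]$ that equal $1$ at $w_i$ and vanish outside $W_i$.

Let $\Delta$ be the set of non-negative sequences indexed by $\N_0$ with sum at most $1$.
It is compact and metrizable in the product topology.
Let $e_i$ denote the unit sequences, and let $S_\pm$ be the shifts with $S_+e_i=e_{i+1}$, $S_-e_{i+1}=e_i$, and $S_-e_0=0$.
The state is $(\rho,p,q)\in[0,1]^L\times\Delta\times\Delta$.
It is updated by
\begin{gather*}
\rho_t^1=\beta_1(u_t),\qquad\rho_t^i=\beta_i(u_t)\rho^{i-1}_{t-1}\quad(2\le i\le L),\qquad\chi_t:=\rho_t^L,\\
p_t=(1-\chi_t)S_+p_{t-1}+\chi_te_0,\qquad q_t=(1-\chi_t)S_-q_{t-1}+\chi_tp_{t-1}.
\end{gather*}
For $t\ge L$, the vector $\rho_t$ does not depend on the initial state.
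Moreover, $\chi_t=1$ if the word $w$ ends at time $t$, and $\chi_t=0$ if no occurrence of $W$ ends at time $t$.

\emph{Forgetting.}
Let $\bar p_t,\bar q_t$ be the differences between two trajectories with the same input, and let $\|\cdot\|$ be the $\ell^1$-norm.
For $t>L$,
\[
\bar p_t=(1-\chi_t)S_+\bar p_{t-1},\qquad\bar q_t=(1-\chi_t)S_-\bar q_{t-1}+\chi_t\bar p_{t-1}.
\]
The first $t-L$ coordinates of $\bar p_t$ vanish, so $\bar p_t\to0$ coordinatewise.
Let $t>s\ge L$.
If $\sum_i\chi_i=\infty$, then $\|\bar p_s\|$ decreases to zero, and we use
\[
\|\bar q_t\|\le2\prod_{s<i\le t}(1-\chi_i)+\|\bar p_s\|.
\]
If $\sum_i\chi_i<\infty$, we use
\[
\|\bar q_t\|\le\|S_-^{t-s}\bar q_s\|+2\sum_{i>s}\chi_i.
\]
In both cases, letting $t\to\infty$ and then $s\to\infty$ shows that $\|\bar q_t\|\to0$.
Thus, the SFP holds.

\emph{Discontinuity.}
Let $H$ be any steady-state functional, and let $\vs$ omit $V$.
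For $k\ge L$, let $z$ be the word $(v_{-k+1},\dots,v_0)$.
Let $\us^k$ and $\hat{\us}^k$ be the periodic inputs that repeat the words $wz$ and $wwz$, respectively, with one copy ending at time zero.
In both inputs, $W$ occurs only at the displayed copies of $w$.
Any other occurrence would overlap one of them or would place an occurrence of $V$ inside $z$.

Along $\us^k$, the signal $\chi_t$ eventually equals $1$ once every $L+k$ steps and $0$ otherwise.
Hence, eventually $q=e_{L+k-1}$ at the end of each $w$, and $q=e_{L-1}$ at the end of each period.
Along $\hat{\us}^k$, eventually $q=e_{L-1}$ at the end of each $ww$, and $q=0$ at the end of each period because $k\ge L$.
The history at the end of each period is the history at time zero.
Therefore, the $q$-component of $H(\tau_0\us^k)$ is $e_{L-1}$, and that of $H(\tau_0\hat{\us}^k)$ is $0$.
Both histories converge to $\vs$ as $k\to\infty$, so $H$ is discontinuous at $\vs$.
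\end{proof}

\subsection{A network without a measurable solution filter}

The next system keeps a memory of its state only while the input amplitude more than doubles at every step.
For bounded inputs, this cannot go on forever in the future, but it may have gone on forever in the past.
In that regime we hide a variant of Tsirelson's equation, the classical example of a stochastic recursion with no solution that is a function of its noise \cite{Yor}.

\begin{proof}[Proof of Theorem~\ref{thm_sharp}(ii)]
Let $g\colon\R\to[-1,1]$ vanish outside $[-2,2]$ and linearly interpolate the points
\[
(-2,0),\quad(-1,-1),\quad(-\tfrac13,\tfrac13),\quad(1,1),\quad(2,0).
\]
For $x\in[0,4]$ and $u\in[-1,1]$, define $f(x,0)=0$ and
\[
f(x,u)=3|u|+u\,g\Big(\frac{5x}{|u|}-3\Big)\qquad\text{if }u\ne0.
\]
Write $(\cdot)_+$ for the ReLU function.
With $b=(1,2,\frac83,4,5)$ and $c=(-1,3,-\frac32,-\frac32,1)$, we have $g(z)=\sum_ic_i(b_i-3-z)_+$.
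Since $x\ge0$, this gives
\[
f(x,u)=3(u)_++3(-u)_++\sum_{i=1}^5c_i\big[(b_iu-5x)_+-(-b_iu-5x)_+\big],
\]
so $f$ is a ReLU network with twelve hidden units.
It satisfies
\begin{equation}
\label{eq_relu}
2|u|\le f(x,u)\le4|u|,\qquad\text{and}\qquad f(x,u)=3|u|\ \text{ unless }\ |u|/5<x<|u|.
\end{equation}

\emph{Forgetting.}
Suppose $|u_t|\le2|u_{t-1}|$.
By \eqref{eq_relu}, every trajectory started at time $t-2$ or earlier has $x_{t-1}\ge|u_t|$ and hence $x_t=3|u_t|$.
All these trajectories coincide from time $t$ on.
Since the inputs are bounded, there is such a time $t\ge2$, which proves the state-uniform SFP.
If there is such a time $t\le0$, the s-SFP holds at this input for the same reason.
Otherwise, $u_t\to0$ as $t\to-\infty$.
For fixed $x,x'$ and large $n$, \eqref{eq_relu} then gives $f(x,u_{-n+1})=3|u_{-n+1}|=f(x',u_{-n+1})$.
So the s-SFP holds in this case as well.

\emph{Non-measurability.}
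Suppose $H$ is a universally measurable solution functional.
Let $(s_t)_{t\in\Z_-}$ be independent uniform signs, and consider the random history $v_t=5^ts_t$.
Write $H(T^{-t}\vs)=5^t(3+z_t)$.
Then $z_t$ is measurable with respect to the completed $\sigma$-algebra generated by $(s_i)_{i\le t}$.
By \eqref{eq_relu}, $z_t\in[-1,1]$, and the state equation becomes
\[
z_t=s_t\,\theta(z_{t-1}),\qquad\theta(z):=g(z)=\min\{2z+1,(z+1)/2\}\quad\text{for }z\in[-1,1].
\]
The map $\theta$ is an increasing homeomorphism of $[-1,1]$ with $\theta(z)>z$ in the interior, $\theta(-\frac13)=\frac13$, and $\theta^{-1}(z)=-\theta(-z)$.
We can therefore define $\lambda\colon[-1,1]\to[-\infty,\infty]$ by $\lambda(\pm1)=\pm\infty$ and $\lambda(\theta^k(z))=k+3z/2$ for $|z|\le\frac13$ and $k\in\Z$.
This map is odd, is finite in the interior, and satisfies $\lambda\circ\theta=\lambda+1$.
Thus, $\xi_t=\lambda(z_t)$ satisfies $\xi_t=s_t(\xi_{t-1}+1)$.

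The products $\eta_n=s_0s_{-1}\cdots s_{-n+1}$ are independent uniform signs, and
\[
\xi_0=(\eta_1+\dots+\eta_{n-1})+\eta_n(1+\xi_{-n}).
\]
The two summands are independent.
The first is a simple random walk, which lies in any given interval of fixed length with probability $O(n^{-1/2})$, uniformly in the position of the interval.
Letting $n\to\infty$ shows that $|\xi_0|=\infty$ almost surely.
Hence, almost surely, $z_0=\eta_nz_{-n}$ with $z_{-n}\in\{-1,1\}$.
So $z_0$ is a uniform sign that is independent of $(\eta_1,\dots,\eta_{n-1})$ for every $n$.
It is then independent of the whole sequence $(s_t)_t$, of which it is a measurable function.
This is a contradiction.
\end{proof}

\begin{remark}
For this network, the pullback sequence $F_n(\vs)$ diverges at some histories despite the s-SFP, since otherwise its limit would be a Borel solution functional.
There is no continuous steady-state functional either.
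It would satisfy the state equation at periodic histories and hence, by density, everywhere.

Solution functionals do exist by the axiom of choice.
Declare $\vs$ and $\vs'$ equivalent if $T^i\vs=T^j\vs'$ for some $i,j$.
In each class, pick one history and one solution for it, and propagate that solution through the class.
If the class contains a periodic history, pick this history and the periodic solution given by Corollary~\ref{cor_stat}.
\end{remark}

\subsection{The role of compactness}

The last example is the Beverton--Holt population model.
It forgets all positive initial states, but not the limiting state zero.

\begin{proof}[Proof of Theorem~\ref{thm_sharp}(iii)]
With $\Pi_0=1$ and $\Pi_n=u_1\cdots u_n$, induction gives
\[
\psi_n(x,\us)=\frac{\Pi_n}{1/x+\Pi_0+\dots+\Pi_{n-1}}\in(0,3].
\]
If $\sum_n\Pi_n=\infty$, the ratio of any two trajectories tends to one.
Otherwise, all trajectories tend to zero.
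Thus, the SFP holds.

The state $3$ is fixed by $f(\cdot,4)$ and hence reachable.
We prove the stronger statement that no Borel map $\Phi\colon\US\to\R$, causal or not, satisfies $\psi_n(3,\us)-\Phi(\sigma^n\us)\to0$ for all $\us$.
Suppose $\Phi$ does.
Its restriction to some dense $G_\delta$ set $\Omega$ is continuous \cite[Theorem 8.38]{Kechris}, and we may take $\Omega$ invariant by intersecting its shifts.
By Baire's theorem in $\Omega$, there are $m\in\N$ and a word $w$ such that the cylinder $O=\{\us\colon(u_{-m},\dots,u_m)=w\}$ satisfies
\[
|\psi_n(3,\us)-\Phi(\sigma^n\us)|\le1/4\qquad\text{for all }\us\in O\cap\Omega\text{ and }n\ge m.
\]
If $s\in\N$ and both $\us$ and $T^s\us$ lie in $O\cap\Omega$, it follows that
\begin{equation}
\label{eq_BH}
|\psi_n(3,\us)-\psi_{n+s}(3,T^s\us)|\le1/2\qquad\text{for all }n\ge m.
\end{equation}
By density and continuity, \eqref{eq_BH} holds whenever $\us$ and $T^s\us$ lie in $O$.

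Now let $\us\in O$ equal $4$ at all times after $m$.
Before time $-m$, let it consist of a copy of $w$ followed by $k$ entries equal to $1/2$, with arbitrary earlier entries.
Then $T^s\us\in O$ for $s=k+2m+1$.
The trajectory $\psi_n(3,\us)$ does not depend on $k$ and tends to $3$, so we can fix $n\ge m$ at which it exceeds $2$.
On the other hand, $f(x,u)\le ux$ gives $\psi_{n+s}(3,T^s\us)\le3\cdot2^{-k}4^{n+m+1}$.
For large $k$, this contradicts \eqref{eq_BH}.
\end{proof}

\begin{remark}
On $[0,3]$, the two state maps are increasing, are uniformly concave, and fix zero, and the base map $\sigma$ is a homeomorphism of a compact metric space.
For monotone concave skew products over a homeomorphism, Alsed\`a and Misiurewicz \cite{AM} asked whether some Borel graph attracts all orbits that never meet the zero section.
The proof shows that no such graph exists here.
\end{remark}

\section{Conclusion}

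On a compact state space, a system that forgets its inputs computes a filter, whether or not it has echo states.
This filter is of Baire class one, has fading memory at rich histories, and gives the stationary solution for every stationary input.
For free inputs, forgetting guarantees continuity at no other history, and it does not guarantee a measurable filter that solves the state equation everywhere.
The example for the latter is Lipschitz but not differentiable.
We do not know whether a smooth finite-dimensional system with a compact state space can behave in the same way.

\end{document}
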